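# One Summation, No Lyapunov Function: A Short Proof of Stationarity for Momentum-Guided Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum-SAM (mSAM) trains a policy with one stochastic gradient per update, evaluated at a point displaced along the momentum. Anonymous (2027) established a finite-time stationarity bound for this method with variable step sizes. That proof builds an auxiliary sequence of iterates, bounds the second moment of the momentum, and joins the two in a time-dependent Lyapunov function. We prove the same theorem, with the same step-size range and constants, without these three ingredients. One summation by parts along the actual iterates gives a deterministic inequality, and one application of Young's inequality reduces it to the usual analysis of stochastic gradient descent. As by-products, we obtain a noise coefficient that stays bounded as the momentum approaches one, and we determine which part of the theorem survives for non-monotone step sizes.

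## 1 Introduction

Sharpness-aware minimization (SAM; Foret et al., 2021) looks for parameters whose entire neighborhood has low loss, at the price of two gradients per update. Momentum-SAM (Becker et al., 2025) saves one of them by reading the perturbation direction from the momentum. Anonymous (2027), called *the source paper* below, applies this method to robust reinforcement learning. Its main theorem (Theorem 2 there, stated precisely as Theorem 3) bounds the smallest expected squared gradient norm by an optimization term, a noise term and a perturbation term.

The bound looks like the classical one for stochastic gradient descent (SGD), but its proof is much longer. It takes three supporting lemmas and 42 numbered displays, not counting the descent lemma. The difficulty is that the update direction contains old gradients and need not be a descent direction, even in expectation. One may therefore ask: *can mSAM be analyzed as directly as SGD, with no loss in the result?*

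We show that it can. The key is to sum by parts without estimating the resulting coefficients. They form an exact difference of squares, which converts the squared momentum norms into inner products of gradients.

**Contributions.**

- We give a short, self-contained proof of the main theorem of the source paper at full strength (Theorem 1). The entire proof is Appendix A.
- We isolate a pathwise inequality for momentum updates that holds for arbitrary gradient inputs and arbitrary bounded nonnegative step sizes (Lemma 1).
- We use the same inequality to improve the dependence on the momentum and to treat non-monotone schedules (Appendix B). Theorem 1 does not depend on these additions.

### 1.1 Related Work

**Auxiliary sequences and Lyapunov functions.** The standard analysis of momentum passes to shifted iterates that obey an SGD-like recursion. This device goes back to Ghadimi et al. (2015). It is used for stochastic nonconvex problems by Yan et al. (2018), Liu et al. (2020), Liu & Yuan (2022), Wang & Yurtsever (2026) and the source paper. Kondo & Iiduka (2026) give a simpler Lyapunov function on the actual iterates. Their noise term does not vanish with the step size at a fixed batch size, so it does not yield Theorem 1.

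**Direct analyses.** The closest earlier argument is that of Alacaoglu et al. (2020), and the idea of writing the gradient as a difference of momenta and summing by parts is taken from them. Their scheme leaves a terminal term and a sum of squared momentum norms, each estimated separately. Their nonconvex result concerns AMSGrad with bounded gradients.

Li & Orabona (2020) also work on the actual iterates, with the step size placed inside the momentum. They iterate a recursion for the gradient–momentum inner product, rearrange the resulting double sums, and then bound the momentum norms. Défossez et al. (2022) give a direct proof for constant step sizes and bounded gradients.

**What is new here.** The weights $\alpha_t$ and the polarization step that handles the perturbation both appear in the source paper. Expanding the momentum as a geometric sum is standard. Our addition is the exact form of Lemma 1, which has no terminal term and requires no separate estimate of the momentum.

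| Proof | Auxiliary iterates | Lyapunov function | Separate momentum estimate |
|---|---|---|---|
| Source paper | yes | yes | yes |
| Liu et al. (2020) | yes | yes | yes |
| Alacaoglu et al. (2020) | no | no | yes |
| Li & Orabona (2020) | no | no | yes |
| Appendix A | no | no | no |

The three middle rows concern unperturbed methods. We know of no earlier proof of Theorem 1 itself other than that of the source paper.

## 2 Preliminaries

This section records the setting of the source paper.

**Objective.** Let $V:\mathbb R^d\to\mathbb R$ be the policy loss, that is, the negative expected return. Assume that $\nabla V$ is $L$-Lipschitz with $L>0$ and that $V^*:=\inf V>-\infty$. Integrating $\langle\nabla V(x+s(y-x))-\nabla V(x),y-x\rangle\le Ls\|y-x\|^2$ over $s\in[0,1]$ gives the descent lemma

$$V(y)\le V(x)+\langle\nabla V(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{1}$$

**The mSAM update.** Fix $\theta_0$, $v_0=0$ and $\beta\in[0,1)$, together with deterministic step sizes $\eta_t\ge0$ and radii $\rho_t\ge0$. Put $z_t=\theta_t-\rho_tv_t/\|v_t\|$, with $z_t=\theta_t$ if $v_t=0$. The method draws $g_t=\nabla V(z_t;\xi_t)$ and sets

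$$v_{t+1}=\beta v_t+g_t,\qquad \theta_{t+1}=\theta_t-\eta_tv_{t+1}. \tag{2}$$

We abbreviate

$$h_t=\nabla V(\theta_t),\qquad p_t=\nabla V(z_t),\qquad \Delta=V(\theta_0)-V^*,\qquad b=\frac{\beta}{1-\beta},\qquad \sum_t=\sum_{t=0}^{T-1}.$$

**Gradient noise.** Let $\mathcal F_t$ be the history before $\xi_t$ is drawn. For some $c_1>0$ and $c_2\ge0$, assume

$$\mathbb E[g_t\mid\mathcal F_t]=p_t,\qquad \mathbb E[\|g_t\|^2\mid\mathcal F_t]\le c_1\|p_t\|^2+c_2. \tag{3}$$

These are Assumptions 1 and 2 of the source paper, applied at $z_t$. By induction on $t$, all the vectors above are square integrable.

**Weights.** For bounded step sizes, define

$$\alpha_t=\sum_{k\ge0}\beta^k\eta_{t+k},\qquad\text{so that}\qquad \alpha_t=\eta_t+\beta\alpha_{t+1}. \tag{4}$$

If $(\eta_t)$ is nonincreasing, termwise comparison shows that $(\alpha_t)$ is nonincreasing and that $\eta_t\le\alpha_t\le\eta_t/(1-\beta)$.

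## 3 Method

### 3.1 One Inequality for SGD and Momentum

For SGD, where $\beta=0$, summing (1) along the iterates gives

$$2\sum_t\eta_t\langle h_t,g_t\rangle\le2\Delta+L\sum_t\eta_t^2\|g_t\|^2.$$

Lemma 1 shows that momentum only changes the weights and adds one inner product:

$$2\sum_t\alpha_t\langle h_t,g_t\rangle\le2\Delta+LR,\qquad R:=\sum_t\alpha_t^2\big(\|g_t\|^2+2\beta\langle v_t,g_t\rangle\big). \tag{5}$$

This holds on every sample path, however the $g_t$ are generated. Noise and perturbations enter only afterwards.

### 3.2 Discussion

Two observations keep the proof of (5) short. First, the inequality does not mention $\theta_T$, so the last step may be lengthened from $\eta_{T-1}$ to $\alpha_{T-1}$. This removes the terminal term in the summation by parts. The resulting endpoint coincides with the last auxiliary iterate of the source paper, but we only need that its loss is at least $V^*$.

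Second, the two smoothness errors at time $t$ have coefficients that add up to

$$\eta_t^2+2\beta\alpha_{t+1}\eta_t=\alpha_t^2-\beta^2\alpha_{t+1}^2.$$

After an index shift, the momentum norms therefore occur only as $\|v_{t+1}\|^2-\beta^2\|v_t\|^2$, which is the bracket in (5).

## 4 Theoretical Results

We now state the main theorem. Its proof is in Appendix A.

**Theorem 1** (Finite-time stationarity of mSAM; Anonymous, 2027, Theorem 3). *In the setting of Section 2, let $(\eta_t)$ be positive and nonincreasing, with*

$$\eta_t\le\frac{(1-\beta)^3}{L\big(\beta^2+2c_1(1-\beta)^2\big)}=\frac{1-\beta}{L(2c_1+b^2)}. \tag{6}$$

*Put $N=1+\dfrac{\beta^2}{c_1(1-\beta)^2}=1+\dfrac{b^2}{c_1}$. Then, for every $T\ge1$,*

$$\min_{0\le t<T}\mathbb E\|\nabla V(\theta_t)\|^2\le\frac{2\Delta}{\sum_t\alpha_t}+LNc_2\frac{\sum_t\alpha_t^2}{\sum_t\alpha_t}+L^2\frac{\sum_t\alpha_t\rho_t^2}{\sum_t\alpha_t}, \tag{7}$$

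*and*

$$\min_{0\le t<T}\mathbb E\|\nabla V(\theta_t)\|^2\le\underbrace{\frac{2\Delta}{\sum_t\eta_t}}_{\text{optimization}}+\underbrace{\frac{LNc_2}{(1-\beta)^2}\frac{\sum_t\eta_t^2}{\sum_t\eta_t}}_{\text{noise}}+\underbrace{\frac{L^2}{1-\beta}\frac{\sum_t\eta_t\rho_t^2}{\sum_t\eta_t}}_{\text{perturbation}}. \tag{8}$$

Bounds (7) and (8) are Eqs. (19) and (20) of the source paper. Taking $c_1=1$ and $c_2=\sigma^2/B$, for variance $\sigma^2$ and batch size $B$, gives its Eq. (21), the precise form of its Theorem 2.

**Remark 1** (Monotonicity). The source paper states that the step sizes are nonincreasing in its Lemma 5, on which its proof rests, rather than in the theorem. Proposition 2 shows that (8) is false in general without this hypothesis, whereas (7) remains true.

**Remark 2** (Constants). Proposition 1 replaces $N$ by $1+\beta$, under a step-size condition that is no stronger than (6) when $c_1\ge1$. For $\beta=0.9$ and $c_1=1$, the coefficient falls from $82$ to $1.9$ and the admissible step size grows by a factor of $83/19$. Liu et al. (2020) obtained the same order of dependence on $\beta$ for constant step sizes without perturbation.

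## 5 Conclusion

The stationarity guarantee for mSAM follows from one deterministic summation by parts and a short extension of the SGD argument. The perturbation enters only through the fact that $z_t$ is determined by the past and lies within distance $\rho_t$ of $\theta_t$. The proof therefore covers every perturbation rule with these two properties.

**Limitations & Future Work.** Like the original theorem, the result concerns a smooth objective with unbiased gradients, and does not cover clipped objectives or data reuse in PPO. We do not treat the source paper's separate results on two-gradient SAM and on conditional global convergence. Because (5) holds pathwise, it may also be a useful starting point for high-probability bounds.

## References

Ahmet Alacaoglu, Yura Malitsky, Panayotis Mertikopoulos, and Volkan Cevher. A new regret analysis for Adam-type algorithms. In *International Conference on Machine Learning*, 2020. arXiv:2003.09729.

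Anonymous. One gradient, yet more robust policies: Momentum-guided policy optimization. Under review at *International Conference on Learning Representations*, 2027.

Marlon Becker, Frederick Altrock, and Benjamin Risse. Momentum-SAM: Sharpness aware minimization without computational overhead. In *Advances in Neural Information Processing Systems*, 2025.

Alexandre Défossez, Léon Bottou, Francis Bach, and Nicolas Usunier. A simple convergence proof of Adam and Adagrad. *Transactions on Machine Learning Research*, 2022. arXiv:2003.02395.

Pierre Foret, Ariel Kleiner, Hossein Mobahi, and Behnam Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *International Conference on Learning Representations*, 2021.

Euhanna Ghadimi, Hamid Reza Feyzmahdavian, and Mikael Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, 2015.

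Yuichi Kondo and Hideaki Iiduka. Accelerating SGDM via learning rate and batch size schedules: A Lyapunov-based analysis. *Transactions on Machine Learning Research*, 2026. arXiv:2508.03105.

Xiaoyu Li and Francesco Orabona. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294, 2020.

Jun Liu and Ye Yuan. On almost sure convergence rates of stochastic gradient methods. arXiv:2202.04295, 2022.

Yanli Liu, Yuan Gao, and Wotao Yin. An improved analysis of stochastic gradient descent with momentum. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2007.07989.

Zimeng Wang and Alp Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.

Yan Yan, Tianbao Yang, Zhe Li, Qihang Lin, and Yi Yang. A unified analysis of stochastic momentum methods for deep learning. In *International Joint Conference on Artificial Intelligence*, 2018.

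# Appendices

## A Proofs

### A.1 Proof of Theorem 1

Take expectations in (5), which is proved as Lemma 1 below. Since $h_t$ and $v_t$ are $\mathcal F_t$-measurable,

$$2\sum_t\alpha_t\mathbb E\langle h_t,p_t\rangle\le2\Delta+L\,\mathbb ER,\qquad \mathbb ER=\sum_t\alpha_t^2\,\mathbb E\big[\|g_t\|^2+2\beta\langle v_t,p_t\rangle\big]. \tag{9}$$

We have $\beta v_t=\sum_{s<t}\beta^{t-s}g_s$, and $\alpha_t\le\alpha_s$ for $s<t$. The weights $\beta^{t-s}$ sum to at most $b$ over either index. Young's inequality therefore gives

$$\sum_t2\beta\alpha_t^2\langle v_t,p_t\rangle\le\sum_{0\le s<t<T}\beta^{t-s}\Big(\frac b{c_1}\alpha_s^2\|g_s\|^2+\frac{c_1}b\alpha_t^2\|p_t\|^2\Big)\le\sum_t\alpha_t^2\Big(\frac{b^2}{c_1}\|g_t\|^2+c_1\|p_t\|^2\Big).$$

(If $\beta=0$, omit the middle expression.) Now apply (3), and note that (6) implies $L\alpha_t(2c_1+b^2)\le1$:

$$L\,\mathbb ER\le L\sum_t\alpha_t^2\big((2c_1+b^2)\,\mathbb E\|p_t\|^2+Nc_2\big)\le\sum_t\alpha_t\mathbb E\|p_t\|^2+LNc_2\sum_t\alpha_t^2. \tag{10}$$

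Finally, $2\langle h_t,p_t\rangle-\|p_t\|^2=\|h_t\|^2-\|h_t-p_t\|^2\ge\|h_t\|^2-L^2\rho_t^2$. Hence (9) and (10) yield

$$\sum_t\alpha_t\mathbb E\|h_t\|^2\le2\Delta+LNc_2\sum_t\alpha_t^2+L^2\sum_t\alpha_t\rho_t^2.$$

Dividing by $\sum_t\alpha_t$ proves (7). Then $\eta_t\le\alpha_t\le\eta_t/(1-\beta)$ gives (8). ∎

### A.2 Helpful Lemma

**Lemma 1** (Summation by parts). *For any vectors $g_t$ and any bounded step sizes $\eta_t\ge0$, the iterates (2) satisfy (5).*

*Proof.* Neither $\theta_T$ nor $\alpha_T$ occurs in (5). We may thus keep $\alpha_0,\dots,\alpha_{T-1}$ fixed, reset $\eta_{T-1}:=\alpha_{T-1}$ and $\alpha_T:=0$, and define $\theta_T$ by (2). The relation $\alpha_t=\eta_t+\beta\alpha_{t+1}$ still holds for all $t<T$. Since $v_0=0$ and $\alpha_T=0$, index shifts produce no boundary terms. Substituting $g_t=v_{t+1}-\beta v_t$, we obtain

$$\begin{aligned}
\sum_t\alpha_t\langle h_t,g_t\rangle
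&=\sum_t\langle\alpha_th_t-\beta\alpha_{t+1}h_{t+1},\,v_{t+1}\rangle\\
&=\sum_t\Big[\eta_t\langle h_t,v_{t+1}\rangle+\beta\alpha_{t+1}\langle h_t-h_{t+1},v_{t+1}\rangle\Big]\\
&\le\sum_t\Big[V(\theta_t)-V(\theta_{t+1})+\tfrac L2\big(\eta_t^2+2\beta\alpha_{t+1}\eta_t\big)\|v_{t+1}\|^2\Big]\\
&\le\Delta+\tfrac L2\sum_t\big(\alpha_t^2-\beta^2\alpha_{t+1}^2\big)\|v_{t+1}\|^2\\
&=\Delta+\tfrac L2\sum_t\alpha_t^2\big(\|v_{t+1}\|^2-\beta^2\|v_t\|^2\big).
\end{aligned}$$

The third line uses (1) and $\|h_t-h_{t+1}\|\le L\eta_t\|v_{t+1}\|$. The fourth uses $V(\theta_T)\ge V^*$. Expanding $\|v_{t+1}\|^2=\|\beta v_t+g_t\|^2$ shows that the last sum is $R$. ∎

## B Additional Theoretical Results

The proof of Theorem 1 is complete. The two results below go beyond it. In this appendix we write $Z_t=\mathbb E\|p_t\|^2$.

### B.1 Better Dependence on the Momentum

**Proposition 1.** *Let $(\eta_t)$ be positive and nonincreasing, with $\eta_t\le\frac{1-\beta}{L(1+\beta)(c_1+b)}$. Then (7) and (8) hold with $1+\beta$ in place of $N$. If $c_1\ge1$, this step-size condition follows from (6).*

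*Proof.* Since $R=\sum_t\alpha_t^2(\|v_{t+1}\|^2-\beta^2\|v_t\|^2)$ and $v_0=0$, monotonicity gives $R\ge(1-\beta^2)\sum_t\alpha_t^2\|v_t\|^2$. Inserting $2\beta\langle v_t,p_t\rangle\le\beta(1-\beta)\|v_t\|^2+b\|p_t\|^2$ into (9) and using (3), we get

$$\mathbb ER\le\frac\beta{1+\beta}\,\mathbb ER+\sum_t\alpha_t^2\big((c_1+b)Z_t+c_2\big).$$

Solve for $\mathbb ER$ and use $L\alpha_t(1+\beta)(c_1+b)\le1$. This gives the outer inequality of (10) with $1+\beta$ in place of $N$, and the rest of Appendix A.1 is unchanged. The last claim follows from the identity

$$2c_1+b^2-(1+\beta)(c_1+b)=(1-\beta)(c_1-1)+(1-b)^2.\qquad∎$$

### B.2 Non-Monotone Step Sizes

**Proposition 2.** *Let $\eta_t\ge0$ be any deterministic sequence satisfying (6), with $\sum_t\eta_t>0$.*

1. *Bound (7) holds.*
2. *Bound (8) holds if the radius $\rho_t$ is constant.*
3. *Bound (8) can fail if the radius varies.*

*Proof of 1.* For $\beta=0$, the proof of (7) did not use monotonicity, so let $\beta>0$. It suffices to prove the outer inequality of (10). Set

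$$C=2c_1+b^2,\qquad K=\min\{1+\beta,N\}>1,\qquad q=1-\frac{1-\beta^2}{K}\in(\beta^2,1),$$

and write $w_t=\mathbb E\|v_t\|^2$ and $G_t=\mathbb E\|g_t\|^2$. Applying Young's inequality in $w_{t+1}=\beta^2w_t+2\beta\,\mathbb E\langle v_t,p_t\rangle+G_t$ gives

$$K(w_{t+1}-qw_t)\le KG_t+MZ_t,\qquad M=\frac{K\beta^2}{q-\beta^2}=\frac{K^2\beta^2}{(K-1)(1-\beta^2)}.$$

If $K=N$, then $M=c_1K^2\frac{1-\beta}{1+\beta}\le c_1$. If $K=1+\beta$, then $K+M=1+2b\le N+c_1$. In both cases $M\le N-K+c_1$. Since $K\le N$, and $Z_t\le G_t$ by Jensen's inequality,

$$K(w_{t+1}-qw_t)\le NG_t+c_1Z_t\le CZ_t+Nc_2.$$

By induction, $w_t\le x_t+n_t$, where $x_0=n_0=0$ and

$$K(x_{t+1}-qx_t)=CZ_t,\qquad K(n_{t+1}-qn_t)=Nc_2.$$

Reset $\alpha_T:=0$. For any sequence with $u_0=0$, put

$$\mathcal R(u)=\sum_t\alpha_t^2(u_{t+1}-\beta^2u_t)=\sum_t(\alpha_t^2-\beta^2\alpha_{t+1}^2)\,u_{t+1}.$$

The coefficients on the right are nonnegative, so $\mathbb ER=\mathcal R(w)\le\mathcal R(x)+\mathcal R(n)$.

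For the noise part, $n_t\le Nc_2/(1-\beta^2)$. Therefore $n_{t+1}-\beta^2n_t=Nc_2/K+(q-\beta^2)n_t\le Nc_2$, and $\mathcal R(n)\le Nc_2\sum_t\alpha_t^2$.

For the other part, put $a_t=LC\alpha_t\in[0,1]$. We claim that, for $t<T$,

$$a_t^2-\beta^2a_{t+1}^2\le Ka_t-(K-1+\beta^2)a_{t+1}=K(a_t-qa_{t+1}).$$

The middle expression is affine in $K\in[1,1+\beta]$, so it suffices to check the endpoints.

- At $K=1+\beta$, multiply $a_t+\beta a_{t+1}\le1+\beta$ by $a_t-\beta a_{t+1}\ge0$.
- At $K=1$, the claim reads $\beta^2a_{t+1}(1-a_{t+1})\le a_t(1-a_t)$. This is clear for $t=T-1$. For $t<T-1$, (4) and (6) give $0\le a_t-\beta a_{t+1}\le1-\beta$. Equivalently, $\beta a_{t+1}\le a_t$ and $\beta(1-a_{t+1})\le1-a_t$, and we multiply these two inequalities.

Since $x_t\ge0$, the claim and an index shift give

$$L\,\mathcal R(x)\le\frac1{LC^2}\sum_ta_tK(x_{t+1}-qx_t)=\sum_t\alpha_tZ_t.$$

Together with the bound on $\mathcal R(n)$, this is the outer inequality of (10).

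*Proof of 2.* Setting $\eta_t=0$ for $t\ge T$ changes neither side of (8). For this schedule, the triangle inequality in $\ell^2$, applied to the series (4), gives $\sum_t\alpha_t^2\le(1-\beta)^{-2}\sum_t\eta_t^2$. Moreover $\sum_t\alpha_t\ge\sum_t\eta_t$, and the last term of (7) equals $L^2\rho^2$. Thus (7) implies (8).

*Proof of 3.* Take $V(\theta)=\theta^2/2$ on $\mathbb R$ with exact gradients, so that $L=c_1=1$ and $c_2=0$. Let $\beta=1/2$ and $\theta_0=1$. Condition (6) reads $\eta_t\le1/6$. Let $(\eta_t,\rho_t)$ cycle through

$$(0,\,0),\qquad(0,\,7/2),\qquad(1/6,\,0).$$

In each cycle the gradients $g_t$ are $1,-5/2,1$ and the momenta $v_{t+1}$ are $1,-2,0$. Hence $\theta_t=1$ for all $t$. At $T=21$, the left side of (8) is $1$ and the right side is $6/7$.

The radius is nonzero only at times when $v_t=1$, so the first 21 iterates depend continuously on the step sizes near this schedule. The violation therefore persists when the zero step sizes and $c_2$ are replaced by a sufficiently small positive number. ∎
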